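# Efficient Permutation Groups in Linear Models with Random Designs: Power Envelope, Construction, and a Logarithmic Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Group permutation tests for the coefficient $b$ in $Y=Z\beta+bX+\epsilon$ control Type I error under exchangeable noise, whichever group is chosen from the design. We ask how much power this choice can deliver when the number $p$ of nuisance covariates satisfies $p/n\to\gamma\in(0,1/2)$.

For every design and Gaussian noise, no group makes the permutation-augmented test PALMRT better than the known-variance $z$-test in power averaged over nominal levels. This envelope is attained asymptotically when the non-intercept part of $Z$ has independent entries with bounded densities and norm $O(\sqrt n)$, and $X$ is linear in $Z$ plus an independent i.i.d. term of finite variance. For Gaussian designs, uniform permutations need a signal at least $\sqrt{(1-\gamma)/(1-2\gamma)}$ times larger.

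Efficiency has a sharp limit. For Gaussian designs and noise, one group can be efficient at all levels from fixed ones down to $\alpha_n$ if and only if $\log(1/\alpha_n)=o(\log n)$. Every group that is efficient at fixed levels has vanishing power at level $n^{-a}$ against signals of $O(\sqrt{\log n})$ standard errors. The obstruction is a bound, uniform over all subgroups of the symmetric group, on how nearly orthogonal an orbit can be to a random subspace.

## 1 Introduction

A test for a regression coefficient is most convincing when its level needs no normal approximation, and most useful when this safety costs no power. These demands are hard to reconcile when the number of covariates is comparable to the sample size. We consider
$$Y=Z\beta+bX+\epsilon,\qquad Z\in\mathbb R^{n\times p},\quad X,Y\in\mathbb R^n, \tag{1}$$
and test $H_0:b=0$ against $b>0$. Replacing $X$ by $-X$ handles the other side. Finite-sample tests for this problem start from the following assumption.

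**Assumption 1 (Exchangeable noise).** Given $(X,Z)$, the law of $\epsilon$ is unchanged by permuting its coordinates.

The cyclic permutation test of Lei and Bickel (2021) has exact level $\alpha$, but needs roughly $n\ge p/\alpha$. The residual permutation test (RPT) of Wen, Wang and Wang (2025) has level at most $\alpha$ for $p<n/2$, through a conservative minimum. The permutation-augmented linear model regression test (PALMRT) of Guan (2024) drops the minimum and has level at most $2\alpha$. Li, Zhou and Zhang (2026) showed that this guarantee holds for every permutation group, and proposed choosing the group to improve power.

**Assumption 2 (Design-adaptive group).** $G$ is a subgroup of the symmetric group $\mathfrak S_n$. It may depend on $(X,Z)$ and on auxiliary randomness independent of $\epsilon$.

Li et al. compare their group with uniform permutations on a surrogate objective. Their upper bound connecting it to power requires the group to be independent of $Z$, and they leave provably optimal groups open. We address three questions for independent noise:

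1. How powerful can any group be?
2. Can that power be attained when $p$ is proportional to $n$?
3. Can the same group attain it at the small levels used in multiple testing?

First, we give a finite-sample envelope for every design under Gaussian noise (Theorem 1). Despite the factor two in its guarantee, PALMRT never beats the $z$-test in level-averaged power. It can approach that power only if the surrogate of Li et al. tends to zero.

Second, we attain the envelope for the random designs of Section 2.2, for every $\gamma\in(0,1/2)$ (Theorem 2). These include binary regressors of interest. With a suitable group, the p-values of both PALMRT and RPT are asymptotically equivalent to the $z$-test's under local alternatives. Thus neither projecting out a second copy of $Z$ nor taking the minimum in RPT need cost any limiting power.

Finally, we locate the limit of this gain. For Gaussian designs and noise, efficiency can be maintained down to level $\alpha_n$ exactly when $\alpha_n=n^{-o(1)}$ (Corollary 1). An efficient group must essentially confine the residualized regressor to an invariant subspace of dimension $o(\log n)$. This makes it far worse than uniform permutations at polynomially small levels.

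Section 2 reviews the tests. Section 3 treats fixed levels, Section 4 treats vanishing levels, and Section 5 concludes. The supplement contains related work and all proofs.

**Notation.** The matrix $Z$ has rank $p$ and contains the intercept $\mathbf 1_n$. Let $H$ project onto $\operatorname{col}(Z)$, and put $M=I-H$ and $L=\operatorname{col}(Z)^\perp$. We assume $MX\ne0$ and set $v=MX/\|MX\|$. The projector onto a subspace $E$ is $Q_E$. For a permutation $g$, let $P_ge_i=e_{g(i)}$, and let $\Pi_g$ project onto $\operatorname{col}(Z,P_gZ)^\perp$. Then
$$\Pi_gP_g=P_g\Pi_{g^{-1}}. \tag{2}$$
We write $\mathbb E_g$ for the average over $G$, and $\|\cdot\|$ for the Euclidean or operator norm. "With high probability" means with probability tending to one.

## 2 Preliminaries

### 2.1 Grouped PALMRT and RPT

The two p-values are
$$\phi_G=\mathbb E_g\,\mathbb 1\{X^T\Pi_gY\le (P_gX)^T\Pi_gY\},$$
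$$\psi_G=\frac1{|G|}\Big(1+\sum_{g\ne \mathrm{id}}\mathbb 1\Big\{\min_{h\ne\mathrm{id}}X^T\Pi_hY\le(P_gX)^T\Pi_gY\Big\}\Big).$$
By (2), $\psi_G$ is RPT with the inner-product statistic, after reindexing $g\mapsto g^{-1}$. Clearly $\psi_G\ge\phi_G$. The following guarantees are due to Li et al. and Wen et al. We need them under invariance by $G$ alone.

**Proposition 1.** Fix the design and $G$. If $b=0$ and $P_g\epsilon\overset d=\epsilon$ for all $g\in G$, then $\mathbb P(\phi_G\le\alpha)\le2\alpha$ and $\mathbb P(\psi_G\le\alpha)\le\alpha$.

Every group below therefore has these guarantees under Assumptions 1 and 2, for every design and sample size.

### 2.2 Design assumptions and the benchmark

The next two assumptions are used only to study power.

**Assumption 3 (Nuisance covariates).** $Z=(\mathbf 1_n,Z_0)$, where $Z_0$ has $q=p-1$ columns and $p/n\to\gamma\in(0,1/2)$. For a constant $D$, the entries of $Z_0$ are independent with densities bounded by $D$, and $\|Z_0\|\le D\sqrt n$ with high probability.

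The norm bound holds for centered, uniformly sub-Gaussian entries. Only $\operatorname{col}(Z)$ matters, so the columns may be mixed by any invertible matrix.

**Assumption 4 (Regressor of interest).** $X=Z\theta+u$, where $u$ is independent of $Z$ and has i.i.d. entries from a fixed law with finite positive variance.

The design is *Gaussian* if, in addition, the entries of $Z_0$ and $u$ are standard normal.

In power statements, $\epsilon$ is independent of the design and has i.i.d. entries from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$. We measure the signal in standard errors, $\tau=b\|MX\|/\sigma\ge0$. The benchmark is the $z$-test p-value
$$\phi^*=\Phi(-v^TY/\sigma).$$
Student's $t$-test has the same limiting local power. We call a sequence $G_n$ **efficient** if $\phi_{G_n}-\phi^*\to0$ in probability under Gaussian noise, for every fixed $\tau$.

## 3 From valid groups to efficient groups

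### 3.1 A power envelope for all groups

Put $\eta_g=\Pi_g(v-P_gv)$, so that $\phi_G=\mathbb E_g\mathbb 1\{\eta_g^TY\le0\}$. With $\bar v=\mathbb E_gP_gv$, the normalized surrogate objective of Li et al. is
$$\Lambda(G)=\mathbb E_g\big[\tfrac12v^TP_gv+\|HP_gv\|^2\big]=\tfrac12\|\bar v\|^2+\mathbb E_g\|HP_gv\|^2 .$$
The mean p-value $\mathbb E\phi_G=\int_0^1\mathbb P(\phi_G>\alpha)\,d\alpha$ is the Type II error averaged over nominal levels.

**Theorem 1.** For every fixed design, every group $G$ and Gaussian noise,
$$\mathbb E\phi_G\ \ge\ \Phi\Big(-\frac\tau2\sqrt{\mathbb E_g\|\eta_g\|^2}\Big)\ \ge\ \Phi\Big(-\frac\tau2\sqrt{2-\Lambda(G)}\Big)\ \ge\ \Phi\Big(-\frac\tau{\sqrt2}\Big)=\mathbb E\phi^* .$$

Uniform permutations fall short of this envelope by a factor that diverges as $\gamma\uparrow1/2$. They do retain power at polynomially small levels.

**Proposition 2.** Let the design and noise be Gaussian, and let $G=\mathfrak S_n$.

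(a) For fixed $\tau$,
$$\liminf_n\mathbb E\phi_G\ge\Phi\Big(-\frac{\tau}{\sqrt2}\sqrt{\frac{1-2\gamma}{1-\gamma}}\Big).$$

(b) For every $a>0$ there is $B$ such that $\mathbb P(\phi_G\le n^{-a})\to1$ at $\tau=B\sqrt{\log n}$.

### 3.2 Algorithm design

We seek a group that moves $v$ in many nearly orthogonal directions while keeping it close to $L$. We choose these directions first, as columns of a random matrix $\xi$ whose law has a sign symmetry. The empirical distribution of the rows of $\xi$ nearly inherits this symmetry. Matching rows then realizes it by an exact permutation group.

Write $\circ$ for the coordinatewise product.

> **Algorithm 1 (Construction of the permutation group).**
>
> **Input:** $\xi\in\mathbb R^{n\times k}$ with columns in $L$, a subgroup $\Gamma\le\{\pm1\}^k$, and a mesh $\delta>0$.
>
> 1. Round each entry of $\xi$, independently and without bias, to one of its two neighbors in $\delta(\mathbb Z+\frac12)$. Call the result $\hat\xi$.
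> 2. For each grid point $c$, list in increasing order the $n_c$ indices $i$ with row $\hat\xi_i=c$. Call the first $\min_{s\in\Gamma}n_{s\circ c}$ of them *matched*.
> 3. For $s\in\Gamma$, let $P_s$ send the $j$th matched index at $c$ to the $j$th matched index at $s\circ c$. It fixes all unmatched indices.
>
> **Output:** $G=\{P_s:s\in\Gamma\}$.

We have $P_sP_{s'}=P_{s\circ s'}$. No grid coordinate is zero, so each $P_s$ with $s\ne\mathbf 1_k$ is an involution moving every matched index. Let $\tilde\xi$ be $\hat\xi$ with its unmatched rows set to zero, and define
$$\operatorname{sep}(G)=\min\Big\{\tfrac12\|(I\pm P_s)z\|:\ s\ne\mathbf 1_k,\ z\in\operatorname{col}(Z),\ z\perp\mathbf 1_n,\ \|z\|=1\Big\}.$$

**Lemma 1.** For $s\in\Gamma\setminus\{\mathbf 1_k\}$ and $x\in L$,
$$\|P_s\xi\mathbf 1_k-\xi s\|\le2\sqrt k\,\|\xi-\tilde\xi\|,\qquad \operatorname{sep}(G)\,\|(I-\Pi_s)x\|\le\|HP_sx\| .$$

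### 3.3 Type II error analysis

Define a criterion depending only on the design and the group:
$$\Delta(G)=\frac1{|G|}+|G|\max_{g\ne\mathrm{id}}\big\{\|(I-\Pi_g)v\|+|v^TP_gv|\big\},$$
with $\Delta=1$ for the trivial group.

**Theorem 2.** Under Assumptions 3 and 4, let $G_n$ minimize $\Delta$ over the subgroups of $\mathfrak S_n$. Then $\Delta(G_n)\to0$ in probability. For i.i.d. noise with finite variance and every fixed $\tau$,
$$\phi_{G_n}-\phi^*\to0\quad\text{and}\quad\psi_{G_n}-\phi^*\to0\quad\text{in probability.}$$
In particular, $G_n$ is efficient and attains the envelope of Theorem 1.

RPT with this group has level at most $\alpha$ in finite samples and limiting power $\Phi(\tau-\Phi^{-1}(1-\alpha))$.

*Construction and proof sketch.* Normalize $u$ to have mean zero and variance one. Let $k=2^r$, index columns by $\mathbb F_2^r$, and put $F_{jl}=(-1)^{j\cdot l}$. The rows $s_j$ of $F$ form a group $\Gamma$. Let $U_0$ have column $0$ equal to $u$, with independent copies in the other columns. For an independent standard Gaussian matrix $N$ and $\nu\in(0,1]$, set
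$$U=U_0+\nu N,\qquad \xi=MUF/\sqrt k . \tag{3}$$
Then $\xi s_j/\sqrt k=MUe_j$, so the group approximately permutes $k$ independent residualized regressors. Only $Mu=MX$ is needed to form $\xi$. If the law of $u$ can be sampled, Algorithm 1 therefore reaches any fixed target for $\Delta$ in polynomial time, with high probability.

The difficulty is to bound $\operatorname{sep}(G)$ although $G$ depends on $Z$. We sum over all possible rounded matrices. The powers of $\delta$ from counting them cancel, up to a factor $\delta^{-k}$, against the probability of producing each one. The resulting bound does not deteriorate as the mesh is refined.

## 4 From fixed levels to vanishing levels

At a level $\alpha\to0$, the $z$-test has detection boundary $\tau=\sqrt{2\log(1/\alpha)}$ under Gaussian noise. Call $G_n$ **efficient down to $\alpha_n$** if it is efficient and, under Gaussian noise,
$$\mathbb P(\phi_{G_n}\le\alpha_n')\to1\quad\text{at }\tau=(1+c)\sqrt{2\log(1/\alpha'_n)}$$
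for every $c>0$ and every sequence $\alpha'_n\to0$ with $\alpha_n'\ge\alpha_n$.

### 4.1 Many permutations from few features

Construction (3) obtains $k$ permutations from $k$ features. A Gaussian regressor can be split into independent summands, which gives $2^k$ permutations. Independently draw $\chi>0$ with $\chi^2\sim\chi^2_{n-p}$ and a standard Gaussian $N\in\mathbb R^{n\times k}$. Run Algorithm 1 with
$$\xi=\frac{\chi\, v\mathbf 1_k^T}{\sqrt k}+MN\Big(I-\frac{\mathbf 1_k\mathbf 1_k^T}k\Big),\qquad \Gamma=\{\pm1\}^k,\qquad\delta=n^{-1/(10k)} . \tag{4}$$

**Proposition 3.** Let $Z$ be any fixed design with $p\le n/2$, let $v$ be uniform on the unit sphere of $L$, and let $1\le k=o(\log n)$. With high probability, construction (4) leaves at most $n^{3/4}$ rows unmatched, and
$$\|\xi-\tilde\xi\|\le2\delta\sqrt n,\qquad \max_s\Big\|P_sv-\frac{\xi s}{\chi\sqrt k}\Big\|\le7\delta,\qquad\Lambda(G)\le74\delta^2 .$$

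Thus, when $u$ is Gaussian, the surrogate can be driven to its lower bound of zero for any such $Z$.

**Theorem 3.** Let the design and noise be Gaussian, and let $k\to\infty$ with $k=o(\log n)$. The groups from (4) are efficient. If $\tau\to\infty$ and $\tau^2=o(k)$, they also satisfy
$$\log\phi_G\le-(1-o_p(1))\,\tau^2/2 .$$

### 4.2 A barrier for all subgroups

An *orbit span* is a subspace $\operatorname{span}\{P_gw:g\in G\}$, for any subgroup $G\le\mathfrak S_n$ and any $w\in\mathbb R^n$. The next theorem shows that the restriction $k=o(\log n)$ is intrinsic.

**Theorem 4.** Under Assumption 3 there are $c,A>0$, depending only on $\gamma$ and $D$, with the following property. With high probability, every orbit span $E$ of dimension $d\ge A$ satisfies
$$\frac{\operatorname{tr}(HQ_E)}d\ \ge\ c\,n^{-A/d}.$$

The exponent is sharp up to a constant for $A\le d=o(\log n)$. Indeed, in Proposition 3 with $k=d$, the space $\operatorname{col}(\tilde\xi)$ is the orbit span of $\tilde\xi\mathbf 1_k$. With high probability its dimension is $d$ and the ratio above is at most $16n^{-1/(5d)}$.

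*Proof sketch.* There are too many subgroups for a direct union bound. However, the rows of a basis of $E$ are related by the $d\times d$ matrices representing $G$. A spanning forest on the observations, costing $O(n\log n)$ bits, determines all rows from one row per orbit. Near-orthogonality to $Z$ at accuracy $\delta$ has probability at most $(C\delta)^{cnd}$. Comparing these quantities forces $d\log(1/\delta)\lesssim d+\log n$.

**Theorem 5.** Let Assumptions 2 and 3 hold, with $X$ arbitrary and Gaussian noise. Suppose that $\mathbb E\phi_{G_n}\to\Phi(-\tau_0/\sqrt2)$ at one fixed signal $\tau_0>0$, as holds for every efficient sequence.

(a) $\Lambda(G_n)\to0$ in probability. For each $\zeta\in(0,1)$, with high probability there is a $G_n$-invariant subspace $E$ with
$$\dim E\le\zeta\log n,\qquad\|v-Q_Ev\|^2\le2\zeta .$$

(b) For every $a>0$ and every signal $\tau=O(\sqrt{\log n})$, we have $\mathbb P(\phi_{G_n}\le n^{-a})\to0$.

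Since $\psi_G\ge\phi_G$, the theorem also holds with $\psi$ in place of $\phi$.

**Corollary 1.** Let the design and noise be Gaussian, and let $\alpha_n\to0$. Groups that are efficient down to $\alpha_n$ exist if and only if $\log(1/\alpha_n)=o(\log n)$.

**Remark.** For Gaussian designs and noise, no sequence of groups is best at all levels. Efficient groups beat $\mathfrak S_n$ in level-averaged power. At the level and signal of Proposition 2(b), however, their power tends to zero while that of $\mathfrak S_n$ tends to one.

**Remark.** Under Assumption 3, a product of symmetric groups on blocks that partition the observations, each of size at least $1+\log n$, is never efficient. Its nontrivial irreducible constituents in $\mathbb R^n$ have dimension at least $\log n$. The space $E$ in Theorem 5(a) would therefore consist of fixed vectors, giving $1-2\zeta\le\|\bar v\|^2\le2\Lambda\to0$. The algorithm of Li et al. returns products of this form, with blocks designed to have size of order at least $n^{0.55}$.

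## 5 Conclusion

For the random designs studied here, choosing the group from the design removes the entire limiting power loss of PALMRT and RPT at fixed levels. For Gaussian designs and noise, one group can extend this gain for PALMRT to subpolynomially small levels, and no further.

The construction needs a sample size exponential in the number of features, and we make no claim about its performance in small samples. Theorem 5 concerns groups that are also efficient at fixed levels. The best power of a group tuned to a single level $n^{-a}$ remains open. Extending Theorem 2 to arbitrary fixed $Z$ by our method would require a new bound on $\operatorname{sep}(G)$.

---

# Supplementary material

Section A discusses related work. Section B proves the results of Sections 2 and 3, and Section C proves those of Section 4.

## A Literature review

### A.1 Finite-sample regression tests

The group optimization problem and the objective $\Lambda$ come from Li et al. (2026). Lei and Bickel (2021) had earlier optimized the row ordering of their cyclic test numerically. Wen et al. (2025) use a model like Assumption 4 to obtain rates of detection for RPT, whereas Theorem 2 identifies its limiting power. Projection away from two copies of the nuisance design also appears in Harris (2021). Guo, Toulis and Wang (2026) extend the minimum construction to clustered data.

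### A.2 Choosing transformations for power

Koning and Hemerik (2024) and Koning (2024) show the benefit, in location models, of subgroups that send the signal to orthogonal directions. The term $|v^TP_gv|$ in $\Delta$ expresses their idea. Kim and Kim (2026) characterize permutation distributions that attain the local power of the $z$-test. Our additional requirement is that the orbit nearly avoid a nuisance space of proportional dimension. This is what produces the logarithmic barrier.

### A.3 Borrowed tools

Finding vectors with a prescribed empirical distribution in a random subspace is related to projection pursuit (Bickel, Kur and Nadler, 2018). The splitting in (4) is Gaussian data thinning (Neufeld et al., 2024). The random subset products in Lemma 4 go back to Erdős and Rényi (1965). Standard concentration and Gaussian matrix bounds can be found in Boucheron et al. (2013) and Vershynin (2018).

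## B Proofs for fixed levels

We take $\sigma=1$. Both p-values depend on $Y$ only through $MY$, so we may replace $Y$ by $\tau v+\epsilon$. Unless stated otherwise, constants $c,C$ depend only on $\gamma$ and $D$.

We use Theorem 1.1 of Rudelson and Vershynin (2015): if a random vector has independent coordinates with densities bounded by $D$, its orthogonal projection onto any $m$-dimensional subspace has density at most $(C_0D)^m$, with $C_0$ absolute.

A ball of radius $r\sqrt m$ in $\mathbb R^m$ has volume at most $(Cr)^m$. Hence, for fixed orthogonal subspaces $\mathcal A_1,\mathcal A_2\subset\mathbb R^{n\times q}$ of dimensions $m_1,m_2$,
$$\mathbb P\big(\|Q_{\mathcal A_j}Z_0\|_F\le r_j\sqrt{m_j},\ j=1,2\big)\le(Cr_1)^{m_1}(Cr_2)^{m_2}. \tag{5}$$

### B.1 Proof of Proposition 1

For $h,g\in G$, let $\Pi_{h,g}$ project onto $\operatorname{col}(P_hZ,P_gZ)^\perp$, and put
$$m(h,g)=(P_hX-P_gX)^T\Pi_{h,g}\epsilon .$$
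This array is antisymmetric. The value of $\phi_G$ at noise $P_h^{-1}\epsilon$ is $\mathbb E_g\mathbb 1\{m(h,g)\le0\}$. If $S$ is the set of $h$ for which this value is at most $\alpha$, then
$$|S|^2/2\le\sum_{h,g\in S}\mathbb 1\{m(h,g)\le0\}\le\alpha|G||S| .$$
By invariance, $\mathbb P(\phi_G\le\alpha)=\mathbb E|S|/|G|\le2\alpha$.

For RPT, put $f(\epsilon)=\min_{h\ne\mathrm{id}}X^T\Pi_h\epsilon$. By (2), $(P_gX)^T\Pi_g\epsilon\ge f(P_g^{-1}\epsilon)$ for $g\ne\mathrm{id}$. Thus $\psi_G$ is at least the ordinary randomization p-value of $f$. ∎

### B.2 Proof of Theorem 1

By (2), $\eta_{g^{-1}}=-P_g^{-1}\eta_g$. For $\eta_g\ne0$, put $\rho_g=v^T\eta_g/\|\eta_g\|$. Then $\mathbb P(\eta_g^TY\le0)=\Phi(-\tau\rho_g)$, and
$$\rho_g+\rho_{g^{-1}}=\frac{(v-P_gv)^T\eta_g}{\|\eta_g\|}=\|\eta_g\| .$$
For $m\ge0$, the function $x\mapsto\Phi(-m-x)+\Phi(-m+x)$ is even and nondecreasing on $[0,\infty)$. Pairing $g$ with $g^{-1}$ therefore gives
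$$\mathbb E\phi_G\ge\mathbb E_g\Phi(-\tau\|\eta_g\|/2).$$
Terms with $\eta_g=0$ contribute one to the left side, so they also obey this bound. Convexity of $x\mapsto\Phi(-\tau\sqrt x/2)$ proves the first inequality.

Since $\Pi_g\preceq M$ and $Hv=0$,
$$\mathbb E_g\|\eta_g\|^2\le\mathbb E_g\big[\|v-P_gv\|^2-\|HP_gv\|^2\big]=2-2\|\bar v\|^2-\mathbb E_g\|HP_gv\|^2\le2-\Lambda(G).$$
Finally, $\Lambda\ge0$, and $v^TY\sim N(\tau,1)$ gives $\mathbb E\phi^*=\Phi(-\tau/\sqrt2)$. ∎

### B.3 Proof of Proposition 2

The number $\ell$ of cycles of a uniform permutation satisfies $\mathbb E2^\ell=n+1$. Thus $\ell>\sqrt n$ has probability smaller than every power of $n$. Fix $g$ with $\ell\le\sqrt n$, and write $P=P_g$.

(a) Let $\Pi^0(P)\succeq\Pi_g$ project onto $\operatorname{col}(Z_0,PZ_0)^\perp$. Since $v$ is uniform on the sphere of $L$,
$$\mathbb E\big[\|\eta_g\|^2\mid Z\big]\le\frac{2\operatorname{tr}\Pi^0(P)-2\operatorname{tr}(\Pi^0(P)P)}{n-p}.$$
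There are at least $(n-\ell)/2\ge q$ disjoint pairs $\{i,g(i)\}$. So $(Z_0,PZ_0)$ has rank $2q$ for one choice of $Z_0$, and hence almost surely. Thus $\operatorname{tr}\Pi^0(P)=n-2q$.

Choose a diagonal sign matrix $S$ that alternates along each cycle, except at one edge of each odd cycle. Then $P'=SPS$ differs from $-P$ by rank at most $\ell$. Consequently $\Pi^0(P')$ and $\Pi^0(P)$ differ by rank at most $2\ell$. Since $SZ_0\overset d=Z_0$,
$$\mathbb E\operatorname{tr}(\Pi^0(P)P)=\mathbb E\operatorname{tr}(\Pi^0(P')P')=-\mathbb E\operatorname{tr}(\Pi^0(P)P)+O(\ell).$$
Hence $\mathbb E\,\mathbb E_g\|\eta_g\|^2\le2(1-2\gamma)/(1-\gamma)+o(1)$. Apply Theorem 1 and Jensen's inequality.

(b) On a cycle of length $m$, the singular values of $I-P$ are $2|\sin(\pi j/m)|$. At most $1+xm/2$ of them are below $x$. Take $x=1-2\gamma$. Since $\operatorname{rank}\Pi_g\ge n-2p$,
$$2\operatorname{tr}(\Pi_g(I-P))=\operatorname{tr}\big(\Pi_g(I-P)(I-P)^T\big)\ge x^2(n-2p-xn/2-\ell)\ge cn .$$
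Now $v^T\eta_g=u^T\Pi_g(I-P)u/\|Mu\|^2$ and $\|\eta_g\|\le2$. The Hanson–Wright inequality gives $\rho_g\ge c$ except with probability $O(e^{-cn})$. Therefore $\mathbb E\phi_G\le\Phi(-c\tau)+o(n^{-a})$. Markov's inequality proves (b) for large $B$. ∎

### B.4 Proof of Lemma 1

By construction, $P_s\tilde\xi=\tilde\xi\operatorname{diag}(s)$. The first bound follows from the triangle inequality.

Put $Q_\pm=(I\pm P_s)/2$ and $\mathcal Z=\operatorname{col}(Z)\cap\mathbf 1_n^\perp$. There is an orthogonal decomposition
$$\operatorname{col}(Z,P_sZ)=\mathbb R\mathbf 1_n\oplus Q_+\mathcal Z\oplus Q_-\mathcal Z .$$
For $z\in\mathcal Z$ and $x\in L$,
$$\operatorname{sep}(G)\,|x^TQ_\pm z|=\tfrac12\operatorname{sep}(G)\,|z^TP_sx|\le\tfrac12\|HP_sx\|\,\|Q_\pm z\| .$$
This bounds the projections of $x$ onto the last two summands. Its projection onto the first is zero. ∎

### B.5 Proof of Theorem 2

Use (3) with fixed $k,\nu,\delta$, where $\delta\sqrt k\le1/10$.

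**Lemma 2.** The following hold.

(a) $U^TMU=(1+\nu^2)(n-p)I+o_p(n)$, $\ \|Mu\|^2=n-p+o_p(n)$, and $\|v\|_\infty=o_p(1)$.

(b) Only $o_p(n)$ rows are unmatched, and $\|\xi-\tilde\xi\|_F\le\delta\sqrt{nk}+o_p(\sqrt n)$.

*Proof.* Condition on $Z$. All bounds below are uniform in $Z$. For $\zeta>0$, truncate and center to write $U=U'+U''$. The entries of $U'$ are i.i.d., centered and bounded. Those of $U''$ are i.i.d. and centered, with variance at most $\zeta^2$.

The entries of $U'^TMU'$ have variance $O(n)$, and restoring $U''$ changes them by $O(\zeta n)$ in $L^1$. Rows of $MU'$ have bounded fourth moments, while rows of $MU''$ have second moments at most $k\zeta^2$. Since $\zeta$ is arbitrary, the first limit follows and the variables $\|\xi_i\|^2$ are uniformly integrable. The same arguments apply to $Mu$. Uniform integrability gives $\|Mu\|_\infty=o_p(\sqrt n)$, proving (a).

For a grid point $c$, put
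$$f_c(x)=\prod_{j}(1-|x_j-c_j|/\delta)_+ .$$
This function is $\sqrt k/\delta$-Lipschitz, and
$$\mathbb E[n_c\mid\xi]=\sum_if_c(\xi_i),\qquad\operatorname{Var}(n_c\mid\xi)\le n. \tag{6}$$
The function $h(U)=n^{-1}\sum_if_c(\xi_i)$ lies in $[0,1]$ and is $O(n^{-1/2})$-Lipschitz in Frobenius norm. Thus $\mathbb E|h(U)-h(U')|=O(\zeta)$. Changing $m$ entries of $U'$ changes $h(U')$ by $O(\sqrt{m/n})$.

By McDiarmid's inequality, the Hamming distance from $U'$ to any set of probability at least $1/2$ is $O_p(\sqrt n)$. Apply this to the two median level sets of $h(U')$. It follows that $h(U')$ is within $O_p(n^{-1/4})$ of its median. Letting $\zeta\downarrow0$ gives $n_c-\mathbb En_c=o_p(n)$.

Multiplying $\xi$ by $\operatorname{diag}(s_j)$ amounts to permuting the columns of $U$. Hence $\mathbb En_c=\mathbb En_{s\circ c}$ for $s\in\Gamma$. Each bounded region therefore contains $o_p(n)$ unmatched rows. Tightness extends this to all rows, and uniform integrability shows that their total squared norm is $o_p(n)$. On matched rows, each rounding error is at most $\delta$. ∎

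**Lemma 3.** There is $t_0=t_0(k,\nu,\gamma,D)>0$, not depending on $\delta$, such that $\operatorname{sep}(G)\ge t_0$ with high probability.

*Proof.* The group is a deterministic function of $\hat\xi$. Let $\mathcal X$ consist of the grid matrices with all singular values in $[\sqrt n/2,3\sqrt n]$ and at least $(1/2+\gamma)n$ matched rows. By Lemma 2, $\hat\xi\in\mathcal X$ with high probability. A volume comparison gives
$$|\mathcal X|\le(C/\delta)^{nk}. \tag{7}$$

Fix $x\in\mathcal X$ and work on the event $\|Z_0\|\le D\sqrt n$. Given $Z$, the Gaussian term in (3) bounds the density of $\xi$ on $L^k$ by $\nu^{-nk}$. The event $\hat\xi=x$ requires $\|\xi-x\|_F\le\delta\sqrt{nk}$. Hence
$$\mathbb P(\hat\xi=x\mid Z)\le\nu^{-nk}(C\delta)^{(n-p)k}. \tag{8}$$
Because $Z_0^T\xi=0$, this probability vanishes unless
$$\|Q_{\operatorname{col}(x)}Z_0\|_F\le2D\delta\sqrt{nk}. \tag{9}$$

Suppose also that the group determined by $x$ has $\operatorname{sep}(G)<t\le1$. Let $J$ be the centering matrix. For some $s\ne\mathbf 1_k$, some sign and some unit $a\in\mathbb R^q$, we have $\|Q_\pm JZ_0a\|\le Dt\sqrt n$.

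Let $R$ project onto $\operatorname{range}(Q_\pm)\cap\operatorname{col}(\mathbf 1_n,x)^\perp$. Then $RQ_\pm J=R$. For large $n$, its rank $m$ satisfies
$$m\ge(1/4+\gamma/2)n-k-1\ge q+c_0n,\qquad c_0=(1-2\gamma)/8 .$$
Replacing $a$ by a point of a fixed $t$-net of size at most $(3/t)^q$ gives
$$\|RZ_0a\|\le2Dt\sqrt n. \tag{10}$$

Conditions (9) and (10) concern the subspaces $\operatorname{col}(x)\otimes\mathbb R^q$ and $\operatorname{range}(R)\otimes a$, which are orthogonal. By (5), they hold together with probability at most $(C\delta)^{qk}(Ct)^m$.

Multiply by (8), and sum over $x$, $s$, the sign and the net. By (7) and $n-p+q=n-1$, the total is at most
$$2k\,\delta^{-k}(C/\nu)^{nk}\,t^{c_0n}.$$
This tends to zero for a sufficiently small $t$ chosen independently of $\delta$. ∎

*Convergence of $\Delta$.* Put $x_j=MUe_j/\|Mu\|\in L$. By Lemmas 1 and 2, with high probability, for every $j\ne0$,
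$$\|v-x_0\|\le2\nu,\qquad\|P_{s_j}x_0-x_j\|\le4\delta\sqrt k .$$
Also $x_0^Tx_j=o_p(1)$. Since $Hx_j=0$, Lemmas 1 and 3 give $\|(I-\Pi_{s_j})v\|\le2\nu+4\delta\sqrt k/t_0$. Hence
$$\Delta(G)\le\frac1k+Ck\Big(\nu+\frac{\delta\sqrt k}{t_0}\Big)+o_p(1).$$
Choose $k$ large, then $\nu$ small, then $\delta$ small. The bound becomes arbitrarily small, so the minimizer satisfies $\Delta(G_n)\to0$ in probability.

*Convergence of the p-values.* By passing to subsequences, we may condition on designs with $\Delta(G_n)\to0$ and $\|v\|_\infty\to0$. Put $T_g=(P_gv)^T(\tau v+\epsilon)$. By (2), $\|(I-\Pi_g)P_gv\|=\|(I-\Pi_{g^{-1}})v\|$. Bounding a maximum by a sum gives
$$\mathbb E\max_{g\ne\mathrm{id}}\Big(|v^T\Pi_gY-T_{\mathrm{id}}|+|(P_gv)^T\Pi_gY-T_g|\Big)\le2(\tau+1)\Delta(G_n)\to0 .$$

For distinct nonidentity $g,h$, the means and covariance of $T_g,T_h$ tend to zero uniformly, and both variances equal one. By Lindeberg's theorem, these pairs converge uniformly to two independent standard normals.

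Since $|G_n|\to\infty$, Chebyshev's inequality shows that the empirical distribution function of the $T_g$ converges in probability to $\Phi$ at every point, and hence uniformly. Both p-values therefore equal $\Phi(-T_{\mathrm{id}})+o_p(1)=\phi^*+o_p(1)$. ∎

## C Proofs for vanishing levels

### C.1 Proof of Proposition 3

Since $\chi v\sim N(0,M)$, the matrix $\xi$ has the law of $MN$, and $\xi\mathbf 1_k=\chi\sqrt k\,v$. The sum in (6) is a $\sqrt{nk}/\delta$-Lipschitz function of a standard Gaussian matrix. The Gaussian Poincaré inequality gives
$$\operatorname{Var}(n_c)\le n+nk/\delta^2\le n^{6/5+o(1)} .$$
Moreover, $\mathbb En_c=\mathbb En_{s\circ c}$.

By a chi-squared tail bound, with high probability every row of $\hat\xi$ has norm at most $4\sqrt{\log n}$. The number of grid points in this ball is at most
$$\big(C\delta^{-1}\sqrt{(\log n)/k}\big)^k=n^{1/10+o(1)} .$$
The number of unmatched rows in the ball is at most $\sum_c\sum_s|n_c-n_{s\circ c}|$. Since $2^k=n^{o(1)}$, this sum has expectation at most $n^{7/10+o(1)}$. Thus, with high probability, at most $n^{3/4}$ rows are unmatched, and
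$$\|\hat\xi-\tilde\xi\|_F^2\le16n^{3/4}\log n=o(\delta^2n).$$

Given $\xi$, the entries of $\hat\xi-\xi$ are independent, centered and bounded by $\delta$. Its Gram matrix has diagonal entries at most $n\delta^2$, and centered off-diagonal entries of variance at most $n\delta^4$. Therefore
$$\|\hat\xi-\xi\|^2\le n\delta^2+O_p(k\sqrt n\,\delta^2),$$
which proves the first displayed bound.

The second follows from Lemma 1, since $\chi^2\ge n/3$ with high probability. The vectors $\xi s$ lie in $L$ and average to zero. Hence $\|HP_sv\|\le7\delta$ and $\|\bar v\|\le7\delta$, which proves the third. ∎

### C.2 Proof of Theorem 3

*Separation.* The joint law of $\xi$ and $\mathcal Z=\operatorname{col}(Z)\cap\mathbf 1_n^\perp$ is invariant under rotations fixing $\mathbf 1_n$. Condition on $\xi$ and the rounding, which determine $G$. Then $\mathcal Z$ is a uniform $q$-dimensional subspace of $\operatorname{col}(\mathbf 1_n,\xi)^\perp$. We may therefore write $\mathcal Z=\operatorname{col}(R_0N')$, where $R_0$ projects onto that complement and $N'$ is an independent $n\times q$ standard Gaussian matrix.

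Fix $s\ne\mathbf 1_k$ and a sign, and let $R$ project onto $\operatorname{range}(Q_\pm)\cap\operatorname{range}(R_0)$. By Proposition 3, its rank is at least $(n-n^{3/4})/2-k-1$. Since $\gamma<1/2$, the Gaussian singular value bounds give, for all $a$,
$$\|Q_\pm R_0N'a\|\ge\|RN'a\|\ge c\sqrt n\,\|a\|,\qquad\|R_0N'a\|\le3\sqrt n\,\|a\|,$$
except with probability $O(e^{-cn})$. A union bound over $2^{k+1}$ choices gives $\operatorname{sep}(G)\ge c/3$ with high probability.

*Reduction to a sign-flip test.* Put $V=\xi(\xi^T\xi)^{-1/2}$. Since $\xi^T\xi=(n-p)I+O_p(k\sqrt n)$,
$$\|V-\xi/\chi\|=O_p(k/\sqrt n)=o_p(\delta).$$
By (2), $\Pi_s$ commutes with the involution $P_s$. Lemma 1 and Proposition 3 now give, with high probability,
$$\eta_s=V(\mathbf 1_k-s)/\sqrt k+r_s,\qquad\max_s\|r_s\|\le C\delta\to0 .$$
With $Y=\tau v+\epsilon$ and $y=V^TY$,
$$\phi_G=\mathbb P_s\Big(\frac{s^Ty}{\sqrt k}\ge\frac{\mathbf 1_k^Ty}{\sqrt k}+r_s^TY\Big), \tag{11}$$
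where $s$ is uniform on $\{\pm1\}^k$. Given the design and group, $V^T\epsilon$ is standard Gaussian. So, whenever $\tau^2=o(k)$,
$$\mathbf 1_k^Ty/\sqrt k=v^TY+o_p(1),\qquad\|y\|^2/k\to1,\qquad\|y\|_\infty/\sqrt k\to0$$
in probability.

*Fixed signals.* The conditional law of $s^Ty/\sqrt k$ converges to $N(0,1)$, while $\mathbb E_s(r_s^TY)^2=O_p(\delta^2)$. Thus (11) gives $\phi_G-\phi^*\to0$.

*Growing signals.* Fix $x\in(0,1)$. For large $n$ and each $s$,
$$\mathbb P_\epsilon(|r_s^TY|>x\tau)\le2\exp\{-x^2\tau^2/(8C^2\delta^2)\}\le e^{-\tau^2}.$$
By Markov's inequality, the fraction of such $s$ is at most $e^{-\tau^2/2}$ with high probability. Applying Hoeffding's inequality in (11) gives
$$\phi_G\le e^{-\tau^2/2}+\exp\{-(1-x)^2(1+o_p(1))\tau^2/2\}.$$
Let $x\downarrow0$. ∎

### C.3 Proof of Theorem 4

Write $S_w=\mathbb E_g(P_gw)(P_gw)^T$. This matrix commutes with $G$, and its range is the orbit span $E$. Replacing $w$ by $d^{-1/2}S_w^{-1/2}w$, with the inverse taken on $E$, we may assume
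$$\|w\|=1,\qquad S_w=Q_E/d. \tag{12}$$

**Lemma 4.** Fix $\kappa\in(0,1)$ and put $m_0=\lceil2/\kappa\rceil$. For large $n$ and $2/\kappa\le d\le n$, there is a deterministic family $\mathcal F_d$ of subspaces of $\mathbb R^{n\times d}$, each of dimension at most $\kappa nd$, with
$$\log|\mathcal F_d|\le2n\log n+nd\log m_0 .$$
For every $(G,w)$ satisfying (12), there are pairwise independent uniform elements $g_1,\dots,g_d\in G$ such that every realization of
$$W=d^{-1/2}(P_{g_1}w,\dots,P_{g_d}w)$$
is within Frobenius distance $1/n$ of a member of $\mathcal F_d$.

*Proof. Case 1: $d\ge\log^2n$.* Put $r=\lceil\log_2d\rceil$, and draw $h_0,\dots,h_r$ independently and uniformly from $G$. Let the $g_j$ be the products $h_0h_1^{a_1}\cdots h_r^{a_r}$ for $d$ fixed distinct binary strings.

For $j\ne l$, some $h_i$ occurs exactly once in $g_j^{-1}g_l$, so this element is uniform. Because of $h_0$, the element $g_j$ is uniform and independent of it. The $g_j$ are thus pairwise independent.

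Given $h_0,\dots,h_r$, the matrix $W$ is linear in $w$. It lies in one of at most $(n!)^{r+1}\le e^{nd}$ subspaces, each of dimension at most $n\le\kappa nd$.

*Case 2: $d<\log^2n$.* Take the $g_j$ independent. We first find $r=O(\log n)$ elements $h_1,\dots,h_r$ generating a subgroup with the same orbits on $\{1,\dots,n\}$ as $G$.

Suppose a subgroup has $e$ more orbits than $G$. At least $e$ of its orbits occupy at most half of their $G$-orbit. A uniform element of $G$ sends a chosen point of each such orbit outside it with probability at least $1/2$. Some element does so for at least $e/2$ of these orbits. Adjoining it reduces the number of orbits by at least $e/4$. Iteration proves the claim.

Choose a rooted spanning tree on each orbit, with edges labelled by the $h_l^{\pm1}$ mapping parent to child. There are at most $(2rn+1)^n$ such labelled forests.

Let $V\in\mathbb R^{n\times d}$ have orthonormal columns spanning $E$. Invariance gives $P_hV=V\rho(h)$ with $\rho(h)$ orthogonal, so the rows satisfy
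$$V_{h(i)}=V_i\,\rho(h)^T .$$
Also $W=VB$ with $\|B\|_F=1$. Each row $W_i$ is therefore its root row in $V$, multiplied by fewer than $n$ matrices $\rho(h_l)^{\pm1}$ and then by $B$.

Replace the $\rho(h_l)$ and $B$ by points of fixed $n^{-3}$-nets, in Frobenius norm, of the orthogonal group and the unit sphere. There are $\exp(O(\log^6n))$ choices. Row $i$ changes by at most $n^{-2}\|V_i\|$, so the total error is at most $n^{-2}\sqrt d\le1/n$.

Use this approximation on orbits of size at least $m_0$. Given the forest and net points, it is linear in at most $nd/m_0$ root coordinates.

On smaller orbits, use the exact identity $W_{ij}=d^{-1/2}w_{i'}$, where $i'=g_j^{-1}(i)$ lies in the orbit of $i$. There are at most $m_0^{nd}$ choices of these indices, and each choice is linear in $w$.

The resulting subspaces have dimension at most $n+nd/m_0\le\kappa nd$. Multiplying the counts proves the lemma. ∎

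We now prove the theorem, taking $\kappa=\gamma/96$. By (12) and pairwise independence,
$$\|W\|_F=1,\qquad\mathbb E\|W^TW\|_F^2\le\frac2d,\qquad\mathbb E\|HW\|_F^2=\frac{\operatorname{tr}(HQ_E)}d,$$
where the expectations are over the $g_j$. By Markov's inequality, some realization satisfies
$$\|W^TW\|_F^2\le6/d,\qquad\|HW\|_F^2\le3\operatorname{tr}(HQ_E)/d. \tag{13}$$

Let $\mathcal W_d$ be the deterministic set of matrices of Frobenius norm one that satisfy the first bound in (13) and lie within $1/n$ of a member of $\mathcal F_d$. For $1/n\le\delta\le1$, covering the unit ball of each subspace gives a $4\delta$-net $\mathcal N\subset\mathcal W_d$ with
$$|\mathcal N|\le|\mathcal F_d|(3/\delta)^{\kappa nd}.$$

Suppose $\|Z_0\|\le D\sqrt n$ and some orbit span has $\operatorname{tr}(HQ_E)/d\le\delta^2$. Since $Z_0^TW=Z_0^THW$, there is $W'\in\mathcal N$ with
$$\|Z_0^TW'\|_F\le6D\delta\sqrt n. \tag{14}$$

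The squared singular values of $W'$ sum to one, and their squares sum to at most $6/d$. Those of size at least $1/(2d)$ have sum at least $1/2$. By Cauchy–Schwarz, there are at least $m=\lceil d/24\rceil$ of them.

Let $E'$ be spanned by the top $m$ left singular vectors of $W'$. Then (14) implies $\|Q_{E'}Z_0\|_F\le C\delta\sqrt{qm}$. By (5), for fixed $W'$ and $C_1\delta\le1$, this has probability at most
$$(C_1\delta)^{qm}\le(C_1\delta)^{2\kappa nd},$$
where we used $q\ge\gamma n/2$. The union bound over $\mathcal N$ is at most
$$\exp(2n\log n+C_2nd)\,\delta^{\kappa nd}.$$

Put $A=6/\kappa$ and $\delta=c_1n^{-A/(2d)}$, with $c_1$ sufficiently small. For $d\ge A$ and large $n$, we have $\delta\ge1/n$, and the last bound is at most $e^{-n\log n}$. Sum over $d\le n$ and take $c=c_1^2$. ∎

### C.4 Proof of Theorem 5 and Corollary 1

(a) Apply Theorem 1 conditionally on the design and group. Its bound is strictly increasing in $\Lambda\ge0$, so the hypothesis forces $\Lambda(G_n)\to0$ in probability. In particular, $\operatorname{tr}(HS_v)\to0$.

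Put $\lambda=1/(\zeta\log n)$, and let $E$ be spanned by the eigenvectors of $S_v$ with eigenvalues above $\lambda$. This space is $G_n$-invariant. Since $\operatorname{tr}S_v=1$, its dimension is at most $\zeta\log n$.

For $0<t<\lambda$, let $E_t$ be spanned by the eigenvectors with eigenvalues in $(t,\lambda]$. It is the orbit span of $Q_{E_t}v$, and
$$(I-Q_E)S_v=\int_0^\lambda Q_{E_t}\,dt,\qquad\|v-Q_Ev\|^2=\int_0^\lambda\dim E_t\,dt .$$
The values of $t$ with $\dim E_t<\zeta^2\log n$ contribute at most $\zeta$ to the second integral. For all other $t$, Theorem 4 gives
$$\operatorname{tr}(HQ_{E_t})\ge ce^{-A/\zeta^2}\dim E_t .$$
Hence, with high probability,
$$\|v-Q_Ev\|^2\le\zeta+c^{-1}e^{A/\zeta^2}\operatorname{tr}(HS_v)\le2\zeta .$$

(b) Condition on a design and group for which such a space $E$ exists. The law $\mu_0=N(0,I+Q_E/\zeta)$ is $G_n$-invariant. By Proposition 1, the event $\mathcal R=\{\phi_{G_n}\le n^{-a}\}$ satisfies $\mu_0(\mathcal R)\le2n^{-a}$.

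For $\mu_1=N(\tau v,I)$, the Gaussian formula for relative entropy gives
$$\mathrm{KL}(\mu_1\|\mu_0)\le\tfrac12\zeta\log(1+1/\zeta)\log n+\tfrac32\zeta\tau^2 .$$
By data processing,
$$\mu_1(\mathcal R)\,(a\log n-\log2)\le\mathrm{KL}(\mu_1\|\mu_0)+\log2 .$$
If $\tau^2\le B\log n$, averaging over the design and group yields
$$\limsup_n\mathbb P(\phi_{G_n}\le n^{-a})\le\frac{\zeta\log(1+1/\zeta)+3B\zeta}{2a}.$$
Letting $\zeta\downarrow0$ proves (b).

For the corollary, suppose first that $\log(1/\alpha_n)=o(\log n)$. Choose $k=o(\log n)$ with $\log(1/\alpha_n)=o(k)$, and apply Theorem 3.

Otherwise, $\alpha_n\le n^{-a}$ along a subsequence for some $a>0$. Efficiency down to $\alpha_n$ would require power tending to one at level $\alpha_n'=\max(\alpha_n,n^{-a})$, for a signal of order at most $\sqrt{\log n}$. Along that subsequence, this contradicts (b). ∎
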